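\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{Prop}[theorem]{Proposition}
\newtheorem{Cor}[theorem]{Corollary}
\newcommand{\K}{\mathcal K}
\newcommand{\reals}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\interior}{\mathop{\rm int}}

\title{The Price of Replacing Projections by Linear Transformations\\ in Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The interior-point method of Hazan and Megiddo avoids projections by moving along a linear transformation of the last gradient. Its stated regret is $O(\sqrt{\vartheta T\log T})$, where $\vartheta$ is the parameter of a self-concordant barrier for the decision set. We determine the least regret attainable by any algorithm with steps of this form, allowing unlimited memory and computation. In dimension $n$ it is of order
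\[\sqrt{T\cdot\min\{T,\ n,\ \log(\vartheta\log T)\}}~.\]
Thus the factor $\vartheta\log T$ can be replaced by its logarithm, and in general by nothing smaller. We also determine the optimal regret on sub-intervals, where the factor $\log T$ is necessary, and we prove that no such algorithm is strongly adaptive.
\end{abstract}

\section{Introduction.}

Online gradient descent \cite{Zink} has regret $O(\sqrt T)$ on every bounded convex set, but it needs a projection whenever a step leaves the set. Hazan and Megiddo \cite{HM} proposed to transform the gradient linearly, so that the step never leaves the set. Given a $\vartheta$-self-concordant barrier $\beta$, their update is
\[x_{t+1}=x_t-\eta\,[\nabla^2\beta(x_t)]^{-1}\nabla f_t(x_t)~.\]
They state a regret bound of $O(\sqrt{\vartheta T\log T})$, for the whole game and for each of its sub-intervals.

This guarantee could conceivably be improved in three ways. One could remove $\vartheta$, remove $\log T$, or make the bound on a sub-interval scale with its length. In this paper we find out how much of each is possible when the inverse Hessian is replaced by an arbitrary matrix that depends on the entire past.

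\subsection{Formal problem statement}

\subsection*{Online convex optimization.}
Let $\K\subset\reals^n$ be a convex body, i.e., a compact convex set with nonempty interior, of diameter $\Delta$. In round $t=1,\ldots,T$ the player picks $x_t\in\K$ and then observes a convex loss $f_t$, with gradient $g_t=\nabla f_t(x_t)$ of Euclidean norm at most $G$. The player knows $\K$, $G$ and $T\ge8$. All our regret bounds scale with $G\Delta$, so we take $G=1$ and, unless a specific body is given, $\Delta=1$.

\subsection*{Linear-step algorithms.}
An algorithm is called \emph{linear-step} if its points lie in $\K$ for every loss sequence and satisfy
\begin{equation}\label{eq:lin}
x_{t+1}=x_t-P_t\,g_t~,
\end{equation}
where $P_t\in\reals^{n\times n}$ is chosen before $f_t$ is revealed. The point $x_1$ and the matrices are otherwise arbitrary and may be randomized.

Our lower bounds use only that the step is an \emph{odd} function of $g_t$. They therefore also cover normalized steps, and matrices that depend on $g_tg_t^\top$.

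\subsection*{Regret and adaptivity.}
The regret on an interval $I$ against $u\in\K$ is $\sum_{t\in I}[f_t(x_t)-f_t(u)]$. For a given algorithm, let $R$ be the supremum of the expected regret on $\{1,\ldots,T\}$, over all $u$ and all loss sequences fixed in advance. Let $\rho(L)$ be the corresponding supremum over all intervals of length at most $L$.

\subsection{Previous algorithms and lower bounds}

\subsection*{Barrier methods.}
Self-concordant barriers were brought to online learning by Abernethy, Hazan and Rakhlin \cite{AHR}, who track the regularized leader by Newton steps. Gatmiry and Mhammedi \cite{GM} add a quadratic term to the barrier and state an $O(\sqrt{T\log T})$ bound that is free of $\vartheta$. These Newton steps contain a centering term, which moves the point even if $g_t=0$, so they are not of the form (\ref{eq:lin}). The bound of \cite{HM} serves here only as a benchmark, and none of our proofs relies on it.\footnote{We could not justify two steps of its proof. The spectral norm of a nonsymmetric matrix is bounded through its eigenvalues, and a term involving $\nabla\beta(x_1)$ is bounded by $G\Delta$.}

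\subsection*{Linear updates and betting.}
On the simplex, the form of Prod \cite{CMS} used for incentive-compatible learning \cite{FPPV} is linear-step and has regret $O(\sqrt{T\log n})$. That linear updates give rise to martingales is classical in the theory of learning automata \cite{NT}. Our basic test, Corollary \ref{cor:test}, is close to the lower bound for unconstrained learning in \cite{SM}: a small initial capital can become large only with small probability. Our algorithms borrow coin betting \cite{OP,CO}, mixtures of learning rates \cite{KvE}, Gaussian smoothing \cite{ALST}, and the use of one learner per starting time \cite{HS}.

\subsection*{Adaptivity and other restricted models.}
Unrestricted algorithms can be \emph{strongly adaptive}, with $\rho(L)=O(\sqrt{L\log T})$ for all $L$ at once \cite{DGS,JOWW}. This is impossible with bandit feedback \cite{DGS}. Lower bounds of order $T^{3/4}$ are known for projection-free methods limited to a linear optimization oracle \cite{WGKT,Agg}. In our model the player knows the set and sees the losses, and only the form of the step is restricted.

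\subsection{The new results compared to previous work}

To our knowledge, the minimax regret of the class (\ref{eq:lin}) has not been determined before. We prove the following.
\begin{enumerate}
\item The minimax regret is $\Theta(\sqrt{T\min\{T,n,\log(\vartheta\log T)\}})$ (Theorem \ref{thm:main}). The main example is a body of dimension $O(\log\log T)$, with $\vartheta=O(1)$, on which every linear-step algorithm has regret $\Omega(\sqrt{T\log\log T})$.
\item The bound $O(\sqrt{T\log(\vartheta\log T)})$ is attained with one linear system per round once $T\ge64\,\vartheta\ln T$ (Theorem \ref{thm:alg}). This is exponentially better than the factor $\vartheta\log T$ in \cite{HM}, at the same cost per round.
\item On intervals of length at most $L$ the minimax regret is $\Theta(\sqrt{L\min\{L,\log(\vartheta T)\}})$ (Theorem \ref{thm:adapt}). In particular, adaptive regret $\sqrt{T\log T}$ cannot be improved on any body, although projected gradient descent attains $O(\sqrt T)$.
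\item Every linear-step algorithm has linear regret on some interval of length $\Omega(T/R)$ (Theorem \ref{thm:strong}). Hence none is strongly adaptive.
\end{enumerate}

\section{Preliminaries.}

The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. A \emph{slack} is an affine function that is nonnegative on $\K$. A point belongs to $\K$ if and only if every slack is nonnegative there.

\subsection*{Self-concordant barriers.}
Write $D^k\Phi[h]$ for the $k$th derivative of $\Phi$ in direction $h$. A convex $C^3$ function $\Phi$ on $\interior\K$ that tends to infinity at the boundary is \emph{self-concordant} if $|D^3\Phi[h]|\le2(D^2\Phi[h])^{3/2}$. It is a \emph{$\vartheta$-self-concordant barrier} if also $(D\Phi[h])^2\le\vartheta D^2\Phi[h]$.

We use the following facts from \cite{NN}. The two inequalities are preserved by sums, with the parameters adding up. They hold with $\vartheta=1$ for $-\ln(1-\|x\|^2)$ and for minus the logarithm of an affine function. Every barrier has $\vartheta\ge1$, and every body has a barrier with $\vartheta=O(n)$. Finally, a $\vartheta$-self-concordant barrier $\beta$ satisfies
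\begin{equation}\label{eq:growth}
\beta\big(u+\tfrac1T(x-u)\big)\le\beta(x)+\vartheta\ln T\qquad(x\in\interior\K,\ u\in\K)~.
\end{equation}

\subsection*{The Dikin ellipsoid and Newton's method.}
For a self-concordant $\Phi$, let $\|h\|_x^2=h^\top\nabla^2\Phi(x)h$. The \emph{Newton decrement} at $x$ is $\nu=\|[\nabla^2\Phi(x)]^{-1}\nabla\Phi(x)\|_x$.

\begin{Prop}[{\cite[Section 4.1]{Nes}}]\label{prop:sc}
Let $x,y\in\interior\K$ and $r=\|y-x\|_x$.
\begin{enumerate}
\item[(i)] If $\|h\|_x\le1$ then $x+h\in\K$. Hence $|\ell(y)-\ell(x)|\le r\,\ell(x)$ for every slack $\ell$.
\item[(ii)] $[\nabla\Phi(y)-\nabla\Phi(x)]^\top(y-x)\ge r^2/(1+r)\ge r-1$.
\item[(iii)] If $\nu<1$, the minimizer $x^*$ satisfies $\|x^*-x\|_x\le\nu/(1-\nu)$, and the Newton step from $x$ leads to an interior point with decrement at most $\nu^2/(1-\nu)^2$.
\end{enumerate}
\end{Prop}

\subsection*{The classical lower bound.}
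Gradients with random signs along a diameter of $\K$ show, by Khintchine's inequality, that every algorithm has
\begin{equation}\label{eq:classical}
R\ge\sqrt{T/8}\qquad\text{and}\qquad\rho(L)\ge\sqrt{L/8}~.
\end{equation}

\section{Lower bounds on the regret}

\subsection{The main theorem.}
Let $V(n,\vartheta,T)$ be the supremum, over bodies of diameter $1$ and dimension at most $n$ that have a $\vartheta$-self-concordant barrier, of the infimum of $R$ over linear-step algorithms.

\begin{theorem}\label{thm:main}
There is an absolute constant $\vartheta_0$ such that, whenever $\vartheta_0\le\vartheta\le\vartheta_0n$,
\[V(n,\vartheta,T)=\Theta\Big(\sqrt{T\cdot\min\{T,\ n,\ \ln(\vartheta\ln T)\}}\Big)~.\]
\end{theorem}

The upper limit on $\vartheta$ is no restriction, because every body has a barrier with parameter $O(n)$. We prove the lower bound in this section and the upper bound in Section \ref{sec:alg}.

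\subsection{A test with random signs.}
A \emph{block} of length $N$, unit direction $v$ and bias $a\in[0,1]$ consists of $N$ consecutive losses $f_t(x)=-\sigma_tv^\top x$. Here the $\sigma_t\in\{-1,1\}$ are fresh independent signs with mean $a$. The block starts in a round $s$, after a possibly random sequence of losses that depends neither on $a$ nor on the player's random bits. We write $\E_a$ for the expectation over all the randomness. A lower bound on the expected regret for such random losses implies the same bound for some fixed sequence.

\begin{Prop}\label{prop:block}
For every linear-step algorithm the following hold.
\begin{enumerate}
\item[(i)] If $a=0$, the points $x_t$ played in the block form a martingale.
\item[(ii)] For every bounded function $F$ of the play up to the end of the block,
\[|\E_aF|^2\le e^{a^2N}\,\E_0F^2\qquad\text{and}\qquad|\E_aF-\E_0F|^2\le(e^{a^2N}-1)\,{\rm Var}_0F~.\]
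\item[(iii)] The expected regret on the block against $u$ is $a\sum_t\E_a\,v^\top(u-x_t)$.
\end{enumerate}
\end{Prop}
\begin{proof}
The step is $\sigma_tP_tv$, and $\sigma_t$ is independent of the past, including $x_t$ and $P_t$. This gives (i) and (iii). The likelihood ratio $Z=\prod_t(1+a\sigma_t)$ has $\E_0Z=1$ and $\E_0Z^2=(1+a^2)^N$. Part (ii) is the Cauchy--Schwarz inequality applied to $\E_0[ZF]$ and to $\E_0[(Z-1)(F-\E_0F)]$.
\end{proof}

\begin{Cor}\label{cor:test}
Let $u$ maximize $v^\top x$ over $\K$. Let $\ell$ be a slack and $w,b>0$ be such that $\ell(x)\ge b$ for all $x\in\K$ with $v^\top(u-x)\le w$. Suppose $\E\,\ell(x_s)\le pb$, where $0<p<1/4$. Then, for a suitable bias, the expected regret on the block against $u$ is at least
\[\frac w2\,\min\Big\{N,\ \sqrt{N\ln\tfrac1{4p}}\Big\}~.\]
\end{Cor}
\begin{proof}
Let $F_t$ be the indicator of the event $v^\top(u-x_t)\le w$. By part (i) and Markov's inequality, $\E_0F_t\le p$. Take $a^2=\min\{1,N^{-1}\ln\frac1{4p}\}$. Part (ii) gives $\E_aF_t\le1/2$, so by part (iii) the expected regret is at least $aNw/2$.
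\end{proof}

\begin{Cor}\label{cor:simplex}
Let $m\ge64$. On the simplex $\{x\in\reals^m:x\ge0,\ \sum_ix^{(i)}\le1\}$, every linear-step algorithm has worst-case regret $\Omega(\min\{N,\sqrt{N\ln m}\})$ on the first $N\le T$ rounds.
\end{Cor}
\begin{proof}
Some coordinate has $\E x_1^{(i)}\le1/m$. Let $u=v$ be the $i$th unit vector, and take $\ell(x)=x^{(i)}$, $w=b=1/2$ and $p=2/m$.
\end{proof}

\subsection{A convex set with many scales.}
Corollary \ref{cor:test} says that a player who may have to reach a region must keep a reserve of relative size $e^{-O(R^2/T)}$ in every slack that is large there. On the simplex, $m$ reserves are held at the same time, and this requires a large barrier parameter. We now make $m$ reserves necessary at $m$ \emph{different time scales}. Their costs add up, while the barrier parameter stays bounded.

Let $m\le e^{d/128}$, and choose unit vectors $v_1,\ldots,v_m\in\reals^d$ with $v_i^\top v_j\le1/8$ for $i\ne j$. They can be chosen greedily, since a cap $\{y:v^\top y\ge1/8\}$ occupies at most a fraction $e^{-d/128}$ of the sphere \cite{Ball}. Define
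\[\K_m=\Big\{(y,z)\in\reals^d\times\reals\ :\ \|y\|\le1,\quad0\le z\le1,\quad z\ge2^{-j}\big(v_j^\top y-\tfrac78\big)\ \text{ for }j=1,\ldots,m\Big\}~.\]
This is a cylinder with $m$ thin wedges removed from the rim of its base. Its diameter is at most $\sqrt5$.

\begin{Prop}\label{prop:barrier}
$\K_m$ has a $\vartheta_0$-self-concordant barrier, where $\vartheta_0\ge2$ depends on neither $m$ nor $d$.
\end{Prop}
\begin{proof}
The function $\beta_0=-\ln(1-\|y\|^2)-\ln z-\ln(1-z)$ is a $3$-self-concordant barrier for the cylinder. Its local norm satisfies $\|h\|_0^2\ge\|h_y\|^2+h_z^2/z^2$. Fix a smooth $\chi:\reals\to[0,1]$ that equals $0$ on $(-\infty,0.76]$ and $1$ on $[0.8,\infty)$. For a constant $Q\ge1$ to be chosen, put
\[s_j=z+2^{-j}\big(\tfrac78-v_j^\top y\big),\qquad r_j=z+2^{-j},\qquad\psi_j=\chi(v_j^\top y)\ln\frac{r_j}{s_j},\qquad F=Q\beta_0+\sum_j\psi_j~.\]
We have $\beta_0\ge0$ and $\psi_j\ge-\ln2$. Also $\psi_j\to\infty$ when $s_j\to0$, since then $\chi(v_j^\top y)=1$ eventually. Hence $F$ tends to infinity at the boundary of $\K_m$.

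Fix an interior point. Since $\|v_i+v_j\|\le3/2$, at most one index $j$ has $v_j^\top y>3/4$, and all the other $\psi_i$ vanish near the point. Call a function $e$ \emph{tame} at the point if $|D^ke[h]|=O(\|h\|_0^k)$ for $k=1,2,3$. The functions $\chi(v_j^\top y)$ and $\ln r_j$ are tame, the latter because $r_j\ge z$. There are two cases.
\begin{itemize}
\item If $v_j^\top y\le0.8$, then $s_j\ge z+0.075\cdot2^{-j}$. Thus $|Ds_j[h]|/s_j\le|h_z|/z+14\|h_y\|$, and $\ln s_j$ is tame. Moreover $s_j/r_j\in[0.075,2]$, so $\psi_j$ is a product of two bounded tame functions and is tame.
\item If $v_j^\top y>0.8$, then near the point $\psi_j=-\ln s_j+\ln r_j$.
\end{itemize}
Therefore, near any point, $F=F_1+e$, where $e$ is tame and $F_1$ is either $Q\beta_0$ or $Q\beta_0-\ln s_j$. The function $F_1$ satisfies the barrier inequalities with parameter $3Q+1$, and its local norm obeys $\|h\|_1\ge\sqrt Q\|h\|_0$. Choose the absolute constant $Q$ so large that $|D^ke[h]|\le\frac12\|h\|_1^k$ for $k=1,2,3$. Then
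\[D^2F[h]\ge\tfrac12\|h\|_1^2,\qquad|D^3F[h]|\le\tfrac52\|h\|_1^3\le8(D^2F[h])^{3/2},\qquad|DF[h]|\le\big(\sqrt{3Q+1}+\tfrac12\big)\|h\|_1~.\]
It follows that $16F$ is a self-concordant barrier with parameter $32(\sqrt{3Q+1}+\frac12)^2$.
\end{proof}

\begin{Prop}\label{prop:scales}
There is an absolute constant $m_0$ such that, if $m_0\le m\le\frac12\log_2T-2$, then every linear-step algorithm on $\K_m$ has $R=\Omega(\sqrt{T\ln m})$.
\end{Prop}
\begin{proof}
Let $B=\lceil\sqrt T\rceil$, so that $2^mB\le T/2$. We may assume $R\le\sqrt mB$, for otherwise there is nothing to prove.

First consider the game in which every loss is the height $z$. Let $\zeta_t\ge0$ be the expected height of $x_t$ in this game. The origin lies in $\K_m$, so $\sum_t\zeta_t\le\sqrt mB$. The windows $(2^{j-1}B,2^jB]$, $j=1,\ldots,m$, are disjoint, so one of them contributes at most $B/\sqrt m$ to this sum. That window contains a round $s$ with
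\[s\le2^jB\qquad\text{and}\qquad\zeta_s\le2^{1-j}/\sqrt m~.\]

Now consider a second game. The loss is $z$ in the first $s-1$ rounds. Then comes a block of length $N=\lfloor T/2\rfloor$ in direction $(v_j,0)$, followed by zero losses. The comparator is $u=(v_j,2^{-j}/8)\in\K_m$.

The regret before the block is at least $-s2^{-j}/8\ge-B/8$. Every point of $\K_m$ with $v_j^\top y\ge15/16$ has $z\ge2^{-j}/16$. Hence Corollary \ref{cor:test} applies with $\ell=z$, $w=1/16$, $b=2^{-j}/16$ and $p=32/\sqrt m$. It gives
\[R\ \ge\ \tfrac1{32}\sqrt{N\ln(\sqrt m/128)}-B/8~,\]
which is $\Omega(\sqrt{T\ln m})$ when $m_0$ is large enough.
\end{proof}

\subsection{The final lower bound.}
\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Rescaling our examples to diameter $1$ changes the regret by a constant factor and preserves the barrier parameters.

The simplex of dimension $m=\lfloor\vartheta/\vartheta_0\rfloor\le n$ has a barrier with parameter $m+1\le\vartheta$. Corollary \ref{cor:simplex} gives $V^2=\Omega(T\min\{T,\ln\vartheta\})$.

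Next take $d=n-1$ and $m=\lfloor\min\{e^{d/128},\frac12\log_2T-2\}\rfloor$. Propositions \ref{prop:barrier} and \ref{prop:scales} give $V^2=\Omega(T\min\{n,\ln\ln T\})$.

If in either case $m$ is too small for the cited result, the corresponding minimum is $O(1)$ and (\ref{eq:classical}) gives the same conclusion. Finally,
\[\min\{T,n,\ln(\vartheta\ln T)\}\le\min\{T,\ln\vartheta\}+\min\{n,\ln\ln T\}~.\qedhere\]
\end{proof}

\section{Algorithms and matching regret bounds}\label{sec:alg}

The algorithms below are deterministic. By convexity, it suffices to bound $\sum_tg_t^\top(x_t-u)$.

\subsection{The algorithm and its guarantee.}
The algorithm follows a \emph{guide}, which is a regularized leader of the kind used in \cite{AHR,GM}. A linear step cannot simply move toward the guide, because the opposite gradient would move it away. Instead, the algorithm places small bets on the gradients and converts the winnings into motion toward the guide. As long as the winnings are small, the gradients nearly cancel and little is lost by waiting.

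Fix a $\vartheta$-self-concordant barrier $\beta$ and any $x_1\in\interior\K$. Set
\[M=\vartheta\ln T+\|\nabla\beta(x_1)\|,\quad J=\lceil\log_2T\rceil,\quad\delta=\frac1{32M},\quad\Lambda=\ln\frac{3J}\delta,\quad\lambda=\sqrt{\Lambda T},\quad\mu=\frac\lambda M~.\]
Since $M\ge2$ and $J\le2M$, we have $1\le\Lambda=O(\ln M)$. Define
\[\Psi(x)=\tfrac\lambda2\|x-x_1\|^2+\mu\big[\beta(x)-\beta(x_1)-\nabla\beta(x_1)^\top(x-x_1)\big],\qquad\Phi_t(x)=\frac1\mu\Big[\Psi(x)+\sum_{s<t}g_s^\top x\Big]~.\]
The functions $\Phi_t$ are self-concordant and have a common Hessian, which is at least $MI$. Local norms below refer to this Hessian.

Let $y_t^*$ minimize $\Phi_t$. The guide starts at $y_1=y_1^*=x_1$. If $T\ge64M$, then $y_{t+1}$ is obtained from $y_t$ by one Newton step for $\Phi_{t+1}$. Otherwise $y_{t+1}=y_{t+1}^*$.

Time is divided into phases. Within a phase we number the rounds $i=1,2,\ldots$, and write $x_{(i)}$ and $g_{(i)}$ for their points and gradients.

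\begin{algorithm}[H]
\caption{One phase. Phases are repeated until $T$ rounds have been played.}\label{alg}
\begin{algorithmic}[1]
\STATE Let $p$ be the current point and $q$ the current guide. Both stay fixed during the phase.
\STATE Set $x_{(1)}=p$, $S_0=0$ and $W_0=\delta$.
\FOR{$i=1,2,\ldots$}
\STATE Set $a_i=S_{i-1}/\sqrt{\|S_{i-1}\|^2+i}$ and $a_i'=(x_{(i)}-q)/(2\|q-p\|)$, with $a_i'=0$ if $q=p$.
\STATE Play $x_{(i)}$, observe $g_{(i)}$, set $S_i=S_{i-1}+g_{(i)}$, and update the guide.
\STATE Set $W_i=\frac\delta{2J}\sum_{j=1}^J\big[\prod_{s\le i}(1+2^{-j}g_{(s)}^\top a_s)+\prod_{s\le i}(1+2^{-j}g_{(s)}^\top a_s')\big]$.
\STATE Move to $x_{(i+1)}=p+\frac12(W_i-\delta)(q-p)$. If $W_i\ge1$, end the phase.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Algorithm \ref{alg} is linear-step and has regret at most $250\sqrt{\Lambda T}=O(\sqrt{T\ln M})$. If $T\ge64M$, a round requires one gradient and one Hessian of $\beta$, one linear system of order $n$, and $O(n+\log T)$ further operations.
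\end{theorem}

When $x_1$ minimizes $\beta$, we have $M=\vartheta\ln T$. The operation count is clear from the description, and we prove the other claims in the next three subsections.

\subsection{A bound on the gradients within a phase.}
As long as $0<W_{i-1}<1$, we have $\|a_i\|,\|a_i'\|\le1$. Therefore $W_i-W_{i-1}=b_i^\top g_{(i)}$, where $b_i$ is known before the round and $\|b_i\|\le W_{i-1}/2$. By induction $0<W_i<3/2$ throughout the phase. The step has the form (\ref{eq:lin}), with the matrix $-\frac12(q-p)b_i^\top$.

\begin{Prop}\label{prop:phase}
Every phase of length $N$, including an unfinished last phase, satisfies
\[\|S_N\|\le5\sqrt{\Lambda N}\qquad\text{and}\qquad\sum_{i\le N}g_{(i)}^\top(x_{(i)}-q)\le6\sqrt{\Lambda N}\,\|q-p\|~.\]
\end{Prop}
\begin{proof}
Let $(c_i)$ be either of the sequences $(g_{(i)}^\top a_i)$ and $(g_{(i)}^\top a_i')$. Since $W_N<3/2$, each product in line 6 is at most $3J/\delta=e^\Lambda$. Using $\ln(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$, we get
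\[\sum_{i\le N}c_i\le2^j\Lambda+2^{-j}N\qquad(j=1,\ldots,J)~.\]
If $N>\Lambda$, one of these $j$ has $\sqrt{N/\Lambda}<2^j\le2\sqrt{N/\Lambda}$, and so $\sum_ic_i\le3\sqrt{\Lambda N}$. If $N\le\Lambda$, the same bound follows from $c_i\le1$. The second sequence now gives the second claim.

For the first claim, let $r_i=\sqrt{\|S_{i-1}\|^2+i}$. Then $r_{i+1}^2\le r_i^2+2S_{i-1}^\top g_{(i)}+2$, and hence $r_{i+1}\le r_i+g_{(i)}^\top a_i+i^{-1/2}$. Summing, and using $r_1=1$ and $\sum_{i\le N}i^{-1/2}\le2\sqrt N-1$, we obtain $\|S_N\|\le r_{N+1}\le3\sqrt{\Lambda N}+2\sqrt N$.
\end{proof}

\subsection{Validity.}
Let $p_k,q_k,N_k$ be the values of $p,q,N$ in phase $k$, and let $D_k$ be the sum of its gradients. Let $q_k^*$ be the exact minimizer $y_t^*$ after $k-1$ phases. By line 7,
\begin{equation}\label{eq:avg}
p_{k+1}=(1-\alpha_k)p_k+\alpha_kq_k\qquad\text{for some }\alpha_k\in[\tfrac14,\tfrac34]~.
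\end{equation}

\begin{Prop}\label{prop:guide}
For every $t$, $\|y_t-y_t^*\|\le2/\lambda$. For consecutive phases and every slack $\ell$, $\ell(q_{k+1})\le8M\,\ell(q_k)$.
\end{Prop}
\begin{proof}
Suppose $T\ge64M$, and let $\epsilon=\sqrt M/\lambda\le1/8$. We claim that the decrement of $\Phi_t$ at $y_t$ is at most $\epsilon$. It is zero for $t=1$. Passing from $\Phi_t$ to $\Phi_{t+1}$ increases it by at most $\|g_t\|/(\mu\sqrt M)\le\epsilon$. The Newton step then reduces it to at most $(2\epsilon)^2/(1-2\epsilon)^2\le\epsilon$, which proves the claim.

By Proposition \ref{prop:sc}(iii), $\|y_t^*-y_t\|_{y_t}\le\min\{2\epsilon,1/7\}$. Consequently,
\[\|y_t-y_t^*\|\le2/\lambda\qquad\text{and}\qquad\tfrac67\ell(y_t)\le\ell(y_t^*)\le\tfrac87\ell(y_t)~.\]
These inequalities are trivial if $T<64M$.

Let $r=\|q_{k+1}^*-q_k^*\|_{q_k^*}$. The optimality conditions give $\nabla\Phi_t(q_{k+1}^*)-\nabla\Phi_t(q_k^*)=-D_k/\mu$. By Propositions \ref{prop:sc}(ii) and \ref{prop:phase}, $r-1\le\|D_k\|/\mu\le5M$. Proposition \ref{prop:sc}(i) yields $\ell(q_{k+1}^*)\le(2+5M)\ell(q_k^*)\le6M\ell(q_k^*)$. Returning to $q_k$ and $q_{k+1}$ costs a factor $\frac76\cdot\frac87=\frac43$.
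\end{proof}

\begin{Cor}
All the points generated by Algorithm \ref{alg} lie in $\K$.
\end{Cor}
\begin{proof}
In the first phase $q_1=p_1$, and the point does not move. Let $k\ge2$ and suppose that the claim holds for the earlier phases. Every point of phase $k$ has the form $x=p_k+\alpha(q_k-p_k)$ with $-\delta/2\le\alpha\le3/4$. If $\alpha\ge0$, then $x\in\K$ by convexity. If $\alpha<0$, then (\ref{eq:avg}) and Proposition \ref{prop:guide} give, for every slack,
\[\ell(x)\ge\ell(p_k)-\tfrac\delta2\ell(q_k)\ge\big(\tfrac14-4M\delta\big)\ell(q_{k-1})\ge0~.\qedhere\]
\end{proof}

\subsection{The regret bound.}
\begin{proof}[Proof of Theorem \ref{thm:alg}]
We first compare the points $q_k$ with $u\in\K$. Let $u'=u+(x_1-u)/T$. By (\ref{eq:growth}), $\Psi(u')\le\lambda/2+\mu M=3\lambda/2$. Since $\min\Psi=0$, the be-the-leader inequality \cite{KV} gives $\sum_kD_k^\top(q_{k+1}^*-u')\le\Psi(u')$. Strong convexity gives $\|q_{k+1}^*-q_k^*\|\le\|D_k\|/\lambda$, and Proposition \ref{prop:phase} gives $\sum_k\|D_k\|^2\le25\lambda^2$. Adding the costs of replacing $q_k^*$ by $q_k$ and $u'$ by $u$, we get
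\[\sum_kD_k^\top(q_k-u)\le\tfrac32\lambda+25\lambda+2T/\lambda+1\le30\lambda~.\]

Next we compare the played points with the $q_k$. Let $e_k=q_k-p_k$. Then $e_1=0$, and (\ref{eq:avg}) gives $e_{k+1}=(1-\alpha_k)e_k+q_{k+1}-q_k$. Hence
\[\|e_{k+1}\|\le\tfrac34\|e_k\|+(\|D_k\|+4)/\lambda\le\tfrac34\|e_k\|+9\sqrt{N_k/T}~.\]
By the triangle inequality, $E=(\sum_k\|e_k\|^2)^{1/2}$ satisfies $E\le\frac34E+9$, so $E\le36$. Proposition \ref{prop:phase} and the Cauchy--Schwarz inequality now give
\[\sum_tg_t^\top x_t-\sum_kD_k^\top q_k\le6\sum_k\sqrt{\Lambda N_k}\,\|e_k\|\le216\lambda~.\]
The regret is therefore at most $246\lambda$.
\end{proof}

\subsection{A bound dependent on the dimension.}
In a fixed dimension the iterated logarithm eventually disappears. We use Gaussian smoothing, with a covariance that shrinks so as to cancel the second-order part of each step. The third-order part is carried along explicitly.

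\begin{Prop}\label{prop:dim}
Every body in $\reals^n$ admits a linear-step algorithm with regret $O(\sqrt{nT})$.
\end{Prop}
\begin{proof}
Put the centroid of $\K$ at the origin. The function $\phi(w)=\min_{x\in\K}w^\top x$ is concave and $1$-Lipschitz, and $\nabla\phi\in\K$ almost everywhere. Let $X_t$ be Gaussian with mean $\sum_{s\le t}g_s$ and covariance $\Sigma_t=2TI-\sum_{s\le t}g_sg_s^\top\succeq TI$. Write $\partial_s$ for the derivative along $g_s$, and define
\[\phi_t(w)=\E\,\phi(w+X_t),\qquad Y_t=\nabla\phi_t,\qquad\mathcal L_t=1+\tfrac13\sum_{s\le t}\partial_s^3~.\]
For a number $\gamma$ chosen below, the algorithm plays $x_t=(1-\gamma)z_t$, where
\[z_1=Y_0(0),\qquad z_{t+1}=z_t+\partial_t\mathcal L_{t-1}Y_{t-1}(0)~.\]
This step is linear in $g_t$.

\emph{Approximation.} Let $\ell$ be a slack with $\ell(\K)=[0,1]$. Then $F_t=\ell\circ Y_t$ is a Gaussian smoothing of $F=\ell\circ\nabla\phi$, which takes values in $[0,1]$. For $k\le7$, any smoothing of $F$ with covariance at least $TI$ has mixed $k$th derivatives $O(T^{-k/2})$ along vectors of norm at most $1$. To see this, split the Gaussian into $k$ equal convolution factors and differentiate each density once.

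For $\tau\in[0,1]$, let $F^\tau$ be the smoothing with mean $\E X_{t-1}+\tau g_t$ and covariance $\Sigma_{t-1}-\tau^2g_tg_t^\top$. The heat equation gives $\frac d{d\tau}F^\tau=(\partial_t-\tau\partial_t^2)F^\tau$, so Taylor's formula reads
\begin{equation}\label{eq:taylor}
F_t=(1+\partial_t)F_{t-1}+\int_0^1(1-\tau)\big(-2\tau\partial_t^3+\tau^2\partial_t^4\big)F^\tau\,d\tau~.
\end{equation}
Since $\partial_t^3F^\tau=\partial_t^3F_t+O(T^{-2})$, we obtain $(1+\frac13\partial_t^3)F_t=(1+\partial_t)F_{t-1}+O(T^{-2})$. Applying $\partial_s^3$ to (\ref{eq:taylor}) gives $\partial_s^3F_t=(1+\partial_t)\partial_s^3F_{t-1}+O(T^{-3})$ for $s<t$. Together these yield $\mathcal L_tF_t=(1+\partial_t)\mathcal L_{t-1}F_{t-1}+O(T^{-2})$. Summing over the rounds,
\begin{equation}\label{eq:approx}
\ell(z_{t+1})=\mathcal L_tF_t(0)+O(1/T)=F_t(0)+O(T^{-1/2})~.
\end{equation}

\emph{Validity.} Differentiating the Gaussian density gives
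\[\partial_s^3F_t(0)=(g_s^\top\Sigma_t^{-1}g_s)^{3/2}\,\E\big[F(X_t)(\xi_s^3-3\xi_s)\big]\]
for a standard normal variable $\xi_s$, and $\E(\xi_s^3-3\xi_s)^2=6$. Hence $\mathcal L_tF_t(0)=\E[F(X_t)(1+U)]$ for a random variable $U$ with $\E U^2\le1/T$. Since $1+U\ge-U^2/4$, this expectation is at least $-1/(4T)$. By (\ref{eq:approx}), $\ell(z_t)\ge-C/T$ for an absolute constant $C$.

The centroid satisfies $-\K\subseteq n\K$, so $\ell(0)\ge1/(n+1)$. Set $\gamma=C(n+1)/T$. If $\gamma\ge1$, staying at one point already has regret at most $T=O(\sqrt{nT})$. Otherwise $\ell(x_t)=(1-\gamma)\ell(z_t)+\gamma\ell(0)\ge0$ for every such $\ell$, and so $x_t\in\K$.

\emph{Regret.} All widths of $\K$ are at most $1$, so (\ref{eq:approx}) implies $\|x_t-Y_{t-1}(0)\|\le\gamma+O(T^{-1/2})$. Identity (\ref{eq:taylor}) also holds for the smoothings of $\phi$, whose third and fourth derivatives are $O(1/T)$ because $\|\nabla\phi\|\le1$. Therefore
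\[\sum_tg_t^\top Y_{t-1}(0)=\phi_T(0)-\phi_0(0)+O(1)\le\phi\Big(\sum_tg_t\Big)+\sqrt{2nT}+O(1)~,\]
by Jensen's inequality and the Lipschitz property. The regret is at most $\sqrt{2nT}+O(\sqrt T+n)$, which is $O(\sqrt{nT})$ when $\gamma<1$.
\end{proof}

Theorem \ref{thm:alg}, Proposition \ref{prop:dim} and the trivial bound $R\le T$ complete the proof of Theorem \ref{thm:main}.

\section{Adaptivity}

Throughout this section $u_0,u_1\in\K$ are at distance $1$, $v=u_1-u_0$, and $\ell(x)=v^\top(x-u_0)$. Thus $\ell(\K)=[0,1]$.

\subsection{Intervals of a given length.}
\begin{theorem}\label{thm:adapt}
Let $1\le L\le T$.
\begin{enumerate}
\item[(i)] On every body, every linear-step algorithm has $\rho(L)=\Omega(\min\{L,\sqrt{L\ln T}\})$.
\item[(ii)] On every body with a $\vartheta$-self-concordant barrier, some linear-step algorithm has $\rho(L)=O(\sqrt{L\ln(\vartheta T)})$.
\end{enumerate}
For the class of bodies in Theorem \ref{thm:main}, the minimax value of $\rho(L)$ is $\Theta(\min\{L,\sqrt{L\ln(\vartheta T)}\})$.
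\end{theorem}
\begin{proof}
The last assertion follows from (i), (ii) and Corollary \ref{cor:simplex}.

(i) Since $\ln T=\ln L+\ln(T/L)$, it suffices to prove the bound with each of the two summands in place of $\ln T$. By (\ref{eq:classical}), we may assume in each case that the summand exceeds a large constant.

For the first summand, let $N=\lfloor L/2\rfloor$ and assume $\rho(L)\le L^{3/4}$, as otherwise we are done. If every loss is $\ell$, comparison with $u_0$ shows that $\E\,\ell(x_s)\le3L^{-1/4}$ for some $s\le N$. Start a block of length $N$ in direction $v$ in that round. Corollary \ref{cor:test}, with $u=u_1$, $w=b=1/2$ and $p=6L^{-1/4}$, gives $\rho(L)=\Omega(\sqrt{L\ln L})$.

For the second summand, play $k=\lfloor T/L\rfloor$ unbiased blocks of length $L$ in direction $v$. Then $\ell(x_t)$ is a martingale in $[0,1]$, so its expected squared increments sum to at most $1$. Hence some block, starting in round $s$, has $\E_0(\ell(x_t)-\ell(x_s))^2\le1/k$ in all its rounds. By exchanging $u_0$ and $u_1$ we may assume $\E\,\ell(x_s)\le1/2$. Give this block the bias $a$ with $a^2=\min\{1,L^{-1}\ln(k/16)\}$. Proposition \ref{prop:block}(ii) gives $\E_a\ell(x_t)\le\frac12+\frac14$ throughout the block. Its expected regret against $u_1$ is therefore at least $aL/4$.

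(ii) We may assume $L\ge4\ln T$, so that $\kappa=\sqrt{(\ln T)/L}\le1/2$. Take $T$ copies of Algorithm \ref{alg}, tuned for horizon $L$ and gradient bound $2$, and started at the minimizer of $\beta$. Copy $i$ runs in rounds $i,\ldots,i+L-1$ and stays in place at other times. Denote its points and matrices by $x_t^i$ and $P_t^i$. Copies $2,\ldots,T$ have initial weight $T^{-2}$, and copy $1$ has the rest of a total weight $1$.

In round $t$, play $x_t=\sum_iw_t^ix_t^i$. Let $\bar x_t$ be the weighted mean of the copies $i\le t$, so that $\|x_t-\bar x_t\|\le1/T$. For these copies set
\[r_t^i=1+\kappa\,g_t^\top(\bar x_t-x_t^i),\qquad w_{t+1}^i=r_t^iw_t^i~,\]
and give copy $i$ the gradient $g_t/r_t^i$. The weights stay positive and their sum is preserved, so $x_t\in\K$. Moreover,
\[w_{t+1}^ix_{t+1}^i-w_t^ix_t^i=w_t^i\big[(r_t^i-1)x_t^i-P_t^ig_t\big]\]
is linear in $g_t$. The combined algorithm is thus linear-step.

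Let $I$ be an interval of length at most $L$ that starts in round $i$. No weight exceeds $1$, so $\prod_{t\in I}r_t^i\le T^2$. Taking logarithms gives $\sum_{t\in I}g_t^\top(\bar x_t-x_t^i)\le2\kappa^{-1}\ln T+\kappa L$. Also $\|g_t-g_t/r_t^i\|\le2\kappa$. Theorem \ref{thm:alg} applies to every prefix of the run of copy $i$, since the remaining gradients may be zero. The regret on $I$ is therefore at most
\[1+2\kappa^{-1}\ln T+3\kappa L+O\big(\sqrt{L\ln(\vartheta\ln L)}\big)=O\big(\sqrt{L\ln(\vartheta T)}\big)~.\qedhere\]
\end{proof}

\subsection{Intervals of all lengths.}
The algorithm just described depends on $L$. This dependence cannot be removed.

\begin{theorem}\label{thm:strong}
On every body and for every integer $1\le B\le T$, a linear-step algorithm with $\rho(B)\le B/2$ has $R\ge T/(1200B)$.
\end{theorem}
\begin{proof}
If $T<577B^2$, the claim follows from (\ref{eq:classical}). Otherwise, play $\lfloor T/(577B^2)\rfloor$ independent cycles, followed by zero losses. A cycle begins with $r$ rounds of the loss $-\ell$, where $r$ is uniform in $\{0,\ldots,B-1\}$. It continues with a block in direction $-v$, of length $N=576B^2$ and bias $a=1/(72B)$.

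Condition on the losses before a cycle, and let $t$ be its first round. If the next $B$ losses were all $-\ell$, comparison with $u_1$ would give $\sum_{i=0}^{B-1}\E[1-\ell(x_{t+i})]\le B/2$. Since $r$ is uniform, the first point $x_s$ of the block has $\E\,\ell(x_s)\ge1/2$.

We have $a^2N=1/9$, and a variable in $[0,1]$ has variance at most $1/4$. By Proposition \ref{prop:block}(i) and (ii), for $0\le i<N$,
\[\E_a\,\ell(x_{s+i})\ge\tfrac12-\tfrac12\sqrt{e^{1/9}-1}\ge\tfrac14~.\]
The expected regret on the block against $u_0$ is thus at least $aN/4=2B$. The first $r$ rounds contribute at least $-B$. Every cycle therefore adds at least $B$ to the expected regret against the same point $u_0$, and there are at least $T/(1154B^2)$ cycles.
\end{proof}

In particular, a linear-step algorithm with regret $O(\sqrt{T\log T})$ has linear worst-case regret on an interval of length $\Omega(\sqrt{T/\log T})$. The trade-off is tight up to a logarithm. For $L$ at least a large multiple of $\ln(\vartheta T)$, the algorithm of Theorem \ref{thm:adapt}(ii) has $\rho(B)\le B/2$ for some $B=\Theta(\sqrt{L\ln(\vartheta T)})$, and $R\le\lceil T/L\rceil\rho(L)=O(T\ln(\vartheta T)/B)$.

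\paragraph{Remark.}
The lower bounds apply in particular to positive semidefinite matrices, such as those of \cite{HM}. The matrices of Algorithm \ref{alg} have rank at most one and are in general not symmetric. We do not know whether positive semidefinite matrices can attain the same rates. Also, the algorithm of Theorem \ref{thm:adapt}(ii) runs up to $L$ copies at once, and we have not shown that its bound is attainable with one linear system per round.

\end{document}
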